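\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Communication Cost of Accuracy in\\ Principal Component Analysis for Distributed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study rank-$k$ approximation of an $n\times d$ matrix $A=A^1+\cdots+A^s$ whose summands are held by $s$ servers. Kannan, Vempala and Woodruff achieved relative Frobenius error $\eps$ with $O(sdk/\eps+sk^2/\eps^4)$ words of communication. Boutsidis, Woodruff and Zhong reduced this to $O(sdk+sk^2/\eps^4)$. We give a three-round protocol that uses $O(sdk+sk^2/\eps^2)$ words, and a two-round protocol that loses a factor $\log(2/\eps)$ in the second term. We also prove that, for $d\ge 2k$ and $n\ge k/\eps^2$, finding the approximating subspace takes $\Omega(sdk)$ words and $\Omega(sk^2/\eps^2)$ bits in any number of rounds. For tall matrices this determines the communication complexity in all of $s,d,k$ and $\eps$, up to the length of a word.
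\end{abstract}

\section{Introduction}

A large data matrix is often never assembled in one place. Several servers each record contributions to its entries, and the matrix of interest is the sum of their records. Principal Component Analysis (PCA) asks for a low-dimensional subspace close to the rows of this sum. Once the servers agree on the subspace, each can project its own data with no further communication. The question is how much they must communicate in order to agree.

Kannan, Vempala and Woodruff \cite{KVW} studied this problem and showed that the cost need not grow with the number of rows. The optimal dependence on the number of columns was found in \cite{BWZ}. Here we determine the cost of accuracy.

\paragraph{Model.}
We use the arbitrary partition model of \cite{KVW}. Server $t\in[s]$ holds an $n\times d$ matrix $A^t$, and $A=\sum_t A^t$. The servers talk only to a Central Processor (CP). In one round the CP writes to the servers and they reply. The timing of messages carries no information. Let $A_k$ be a best approximation to $A$ of rank at most $k$. Given $k$ and $0<\eps\le1$, the task is to find an orthogonal projection $P$ of rank at most $k$ with
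\begin{equation}\label{eq:goal}
\|A-AP\|_F\le(1+\eps)\|A-A_k\|_F .
\end{equation}
Our protocols end with a message from the CP that tells every server $P$. It needs no reply, and we count its length but do not count it as a round. Server $t$ can then form $C^t=A^tP$, so that $\sum_tC^t=AP$. These are the outputs required in \cite{KVW}. Local computation is measured in arithmetic operations and singular value decompositions (SVDs).

\paragraph{Our Results}
\paragraph{Upper bounds.}
Our main result lowers the dependence on the accuracy from $1/\eps^4$ to $1/\eps^2$.

\begin{theorem}\label{thm:main}
There is a three-round protocol that finds $P$ satisfying \eqref{eq:goal}, with any prescribed constant probability less than $1$, and communicates
\[
O(sdk+sk^2/\eps^2)
\]
real numbers. It runs in polynomial time and linear space. If the entries of the $A^t$ are $b$-bit integers, the same bound holds in words of $O(b+\log(nds))$ bits.
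\end{theorem}

Theorem 1.1 of \cite{KVW} gives $O(sdk/\eps+sk^2/\eps^4)$. The best published bound we know is $O(sdk+sk^2/\eps^4)$, in two rounds, by Boutsidis, Woodruff and Zhong \cite{BWZ}. Their CP collects an $O(k/\eps^2)\times O(k/\eps^2)$ sketch of $A$ and then requests $k$ combinations of the rows of $A$. One could instead access that sketch through the $\tilde O(k/\eps^{1/3})$ matrix-vector products of Bakshi, Clarkson and Woodruff \cite{BCW}. This would bring the second term down to $\tilde O(sk^2/\eps^{7/3})$ real numbers, in $\mathrm{poly}(1/\eps)$ rounds. Theorem \ref{thm:main} improves on all three bounds, with no assumption on the spectrum. In particular, $O(sdk)$ words now suffice down to $\eps=(k/d)^{1/2}$, where \cite{BWZ} reaches $\eps=(k/d)^{1/4}$. For the easier model in which every row lies on one server, see \cite{GLP}. For least squares in the present model, tight bounds are due to Li, Lin and Woodruff \cite{LLW}.

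The third round saves only a logarithm.

\begin{theorem}\label{thm:two}
With $O\big(sdk+sk^2\eps^{-2}\log(2/\eps)\big)$ real numbers, or words as above, the guarantee \eqref{eq:goal} can be met with the same probability in two rounds and polynomial time.
\end{theorem}

The idea behind both theorems is the following. Suppose the optimal error is spread over about $\ell\ge k$ singular values comparable to the $k$-th one. Then these values need only be resolved to relative accuracy $\eta=\eps\ell/k$. Embedding an $\ell$-dimensional space with distortion $\eta$ takes $\ell/\eta^2$ coordinates. An embedded basis therefore has $\ell^2/\eta^2=k^2/\eps^2$ entries, whatever $\ell$ is. (A related tradeoff between the number of large singular values and the accuracy required drives \cite{BCW}.) The difficulty is to find suitable $\ell$-dimensional row and column spaces, and the action of $A$ between them, when we cannot afford to send a basis of either. We show that a single $O(k/\eps)\times O(k/\eps)$ sketch $SAT$ describes all three implicitly. We use the generalized Nystr\"om formula $AT(SAT)^+SA$ \cite{CW,TYUC,Nak} and discard the small singular values of $SAT$. Nakatsukasa \cite{Nak} truncates in this way for numerical stability. Our threshold is read off the sketched spectrum, and its purpose is to limit communication.

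\paragraph{Lower bound.}
Both terms of Theorem \ref{thm:main} are needed.

\begin{theorem}\label{thm:lower}
Let $s\ge2$, $n,d\ge2k$ and $b\ge10\log_2(nds)$. Suppose that on all integer inputs with entries of magnitude at most $2^b$, the CP outputs $P$ satisfying \eqref{eq:goal} with probability at least $2/3$. Then, even with shared randomness and any number of rounds, the worst-case communication is
\[
\Omega\big(sdkb+s\min\{k^2/\eps^2,\ nk\}\big)\ \text{ bits.}
\]
\end{theorem}

The first term is essentially known \cite{KVW,BWZ}, and we include its short proof. The second term improves the $\Omega(1/\eps^2)$ bound in \cite[Lemma 75]{BWZ} by a factor of $sk^2$. Like the earlier lower bounds, ours concerns protocols that produce a projection. It does not cover protocols that produce only unstructured additive shares of a rank-$k$ matrix. We leave open the word-length gap in the second term, and the exact complexity when $n\ll k/\eps^2$.

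\section{Low-rank Approximation}

We write $\|\cdot\|$ for the spectral norm and $\ip{\cdot}{\cdot}$ for the trace inner product. For a matrix $M$ with singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, let $M_j$ be the truncation of a fixed SVD to $j$ terms, and put
\[
\tau(M)=\|M-M_k\|_F^2,\qquad \omega(M)=\min\{\tau(M),\ k\sigma_{k+1}(M)^2\}.
\]
Without an argument, $\sigma_i,\tau,\omega$ refer to $A$. The \emph{excess} of a matrix $C$ of rank at most $k$ is
\[
\ex_M(C)=\|M-C\|_F^2-\tau(M)=\|D\|_F^2-2\ip{M-M_k}{D}\ \ge 0,\qquad\text{where } D=C-M_k .
\]
Since $\rank D\le 2k$, every matrix $F$ satisfies
\begin{equation}\label{eq:rank}
|\ip FD|\le\min\{\|F\|_F,\sqrt{2k}\,\|F\|\}\,\|D\|_F .
\end{equation}
Hence $2\ip{M-M_k}{D}\le 2\sqrt{2\omega(M)}\|D\|_F\le\frac12\|D\|_F^2+4\omega(M)$, and so
\begin{equation}\label{eq:D}
\|D\|_F^2\le2\ex_M(C)+8\omega(M).
\end{equation}
A symmetric matrix $\Gamma$ is an \emph{$\eta$-approximation} of a positive semidefinite matrix $G$ if $(1-\eta)G\preceq\Gamma\preceq(1+\eta)G$.

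A statement holds \emph{with good probability} if, for each fixed $\delta>0$, it holds with probability $1-\delta$ for constants depending only on $\delta$. Each proof uses a bounded number of such statements, and we assume that all of them hold.

\subsection{Upper bound for low-rank approximation}

A \emph{sketch} with $m$ rows is a matrix whose entries are uniform on $\{\pm1/\sqrt m\}$ and $4m$-wise independent. Its seed has $O(m)$ words. Different sketches are always independent. For a sketch $S$, fixed vectors $x,y$ and an integer $1\le h\le m$,
\begin{equation}\label{eq:moment}
\big\|x^\top(S^\top S-I)y\big\|_{L^{2h}}=O(\sqrt{h/m})\,\|x\|\|y\| .
\end{equation}
For $x=y$ and fully independent signs, this is the moment form of Bernstein's inequality (see \cite{Ver}). The moment depends only on $4h$-wise marginals, and polarization gives general $x,y$. Also, if a random matrix $M$ has at most $h$ rows and at most $h$ columns, then $\frac14$-nets of size $9^h$ on the two unit spheres give
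\begin{equation}\label{eq:net}
\big\|\,\|M\|\,\big\|_{L^{2h}}\le18\max_{\|x\|=\|y\|=1}\|x^\top My\|_{L^{2h}} .
\end{equation}
Our basic tool is the matrix product bound of Cohen, Nelson and Woodruff \cite{CNW}. We recall the proof to cover limited independence. Put $\|X\|_{[h]}^2=\|X\|^2+\|X\|_F^2/h$, and note that $\|X\|_{[h]}^2\le2\|X\|^2$ if $\rank X\le h$.

\begin{lemma}\label{lem:sketch}
Let $S$ be a sketch with $m\ge h$ rows, and let $X,Y$ be fixed. With good probability:
\begin{enumerate}
\item[(a)] $\|X^\top(S^\top S-I)Y\|=O(\sqrt{h/m})\,\|X\|_{[h]}\|Y\|_{[h]}$;
\item[(b)] $\|SX\|_F^2=(1\pm O(m^{-1/2}))\|X\|_F^2$ and $\|SX\|_{[h]}=O(\|X\|_{[h]})$;
\item[(c)] if $\rank X\le h$, then $(SX)^\top SX$ is an $O(\sqrt{h/m})$-approximation of $X^\top X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut the SVD of $X$ into consecutive groups $X^{(i)}$ of $h$ terms, so that $\sum_i\|X^{(i)}\|^2\le\|X\|_{[h]}^2$. Do the same for $Y$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. By \eqref{eq:moment} and \eqref{eq:net}, block $(i,j)$ of $X^\top(S^\top S-I)Y$ has expected squared norm $O(h/m)\|X^{(i)}\|^2\|Y^{(j)}\|^2$. Markov's inequality gives (a). The first part of (b) follows from \eqref{eq:moment} with $h=1$, summed over the columns. The second part then follows from (a) with $Y=X$. For (c), apply (a) to an orthonormal basis of the column space of $X$.
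\end{proof}

Fix integers $r\ge q\ge k$. Both $q$ and $r$ will be $\Theta(k/\eps)$. No hidden constant in the error bounds below depends on the ratio $r/q$, so we may take this ratio to be as large a constant as we need. Define
\[
\Lambda(M)=\omega(M)/k+\tau(M)/q .
\]
Let $S$ and $T^\top$ be sketches with $r$ rows, let $B=SAT$, and suppose $\tau(B)>0$. For a small constant $c_0$, set
\begin{equation}\label{eq:theta}
\theta=c_0\Lambda(B),\qquad \ell=\text{the least number } 2^jk \text{ with } 2^jk\ge k+\tau(B)/\theta .
\end{equation}
Let $U\Sigma V^\top$ be the part of the SVD of $B$ with singular values at least $\sqrt\theta$, and let $p$ be its rank. Then $p\le\ell\le2(k+q/c_0)$, so $\ell/r$ is at most a small constant. Put
\[
X=ATV,\qquad Y=(SA)^\top U,\qquad \hat A=X\Sigma^{-1}Y^\top .
\]
Since $SX=U\Sigma$ and $T^\top Y=V\Sigma$, both $X$ and $Y$ have full column rank. Our main structural result says that $B$ and rough Gram matrices of $X$ and $Y$ identify a good approximation.

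\begin{theorem}\label{thm:structure}
For a suitable constant $c_0$, if $\tau>0$ and $r/q$ is large enough, then with good probability $\tau(B)=\Theta(\tau)$ and the following holds. Let $\Gamma_X,\Gamma_Y$ be any $\eta$-approximations of $X^\top X,Y^\top Y$ with $\eta\le1/24$, and let
\begin{equation}\label{eq:Z}
Z=\Gamma_X^{-1/2}\big(\Gamma_X^{1/2}\Sigma^{-1}\Gamma_Y^{1/2}\big)_k\,\Gamma_Y^{-1/2}.
\end{equation}
Then $C=XZY^\top$ satisfies
\[
\ex_A(C)=O(k/q+\eta k/\ell)\,\tau .
\]
This remains true if $X,Y$ are replaced by matrices of full column rank for which $\hat A$ changes by at most $\sqrt\theta/r$ in spectral norm.
\end{theorem}

Matrices of small rank are handled by the following known fact.

\begin{theorem}[{\cite[Theorem 2.1]{KVW}}]\label{thm:kvw}
If $\|S'Ax\|=(1\pm\eta)\|Ax\|$ for all $x$, with $\eta\le1/2$, then the projection $P$ onto the top $k$ right singular vectors of $S'A$ satisfies $\|A-AP\|_F\le(1+O(\eta))\|A-A_k\|_F$.
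\end{theorem}

The protocol is {\sc ThresholdCompress}. In it, the CP \emph{collects} a linear function of $A$ by asking each server for its value on $A^t$ and adding the replies. Seeds are sent with the requests. We take $r/k$ to be a power of two.

\begin{center}
\fbox{\parbox{0.96\textwidth}{
\medskip
{\sc ThresholdCompress}$(k,\eps)$
\begin{enumerate}
\item (Round 1.) The CP collects $B=SAT$ and $S_0A$, where $S_0$ is a sketch with $O(k)$ rows.
\item (Round 2, if $\rank S_0A<2k$.) The CP sends $S_0A$ and collects $S'A(S_0A)^\top$, where $S'$ is a sketch with $r^2/k$ rows. It sends the result to all servers. They output the projection onto the top $k$ right singular vectors of $S'A(S_0A)^+S_0A$ and stop.
\item (Round 2, otherwise.) The CP computes $\theta,\ell,U,\Sigma,V$ and sends $\ell,U,V$. It collects $S'X=S'ATV$ and $Y^\top T'=U^\top SAT'$, where $S'$ and $T'^\top$ are sketches with $m=r^2/\ell$ rows.
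\item The CP sets $\Gamma_X=X^\top S'^\top S'X$ and $\Gamma_Y=Y^\top T'T'^\top Y$. It computes $Z$ by \eqref{eq:Z}, and a matrix $W$ whose columns are an orthonormal basis of the row space of $Z$.
\item (Round 3.) The CP sends $W$ and collects $W^\top Y^\top=W^\top U^\top SA$. It sends the result to all servers. They output the projection onto its row space.
\end{enumerate}
If $\tau(B)=0$ or $p=0$ in step 3, or $\Gamma_X$ or $\Gamma_Y$ is singular in step 4, the output is $P=0$.
\medskip
}}
\end{center}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
The proof has four steps. We show that $B$ reveals the right threshold, we bound $\hat A-A$ block by block, we compare excess for $A$ with excess for $\hat A$, and we account for the inexact Gram matrices. Throughout, $R=A-A_k$.

\begin{claim}\label{cl:scale}
With good probability, $\tau(B)=\Theta(\tau)$ and $\Lambda(A)/K\le\Lambda(B)\le K\Lambda(A)$ for a constant $K$.
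\end{claim}

\begin{proof}
It suffices to prove this for $SA$ in place of $B$, since we can then apply it to $(SA)^\top$ and $T^\top$. By Lemma \ref{lem:sketch}(b) with $h=r$,
\[
\tau(SA)\le\|SR\|_F^2=O(\tau),\qquad \sigma_{k+1}(SA)^2\le\|SR\|^2=O(\sigma_{k+1}^2+\tau/r).
\]
This gives the upper bounds.

For the lower bounds let $R'=A-A_{3k}$ and $w=\sum_{i=k+1}^{3k}\sigma_i^2$. Then $\tau=w+\|R'\|_F^2$ and $k\|R'\|^2\le w$. Both $SA_{3k}$ and $SR'$ are obtained from $SA$ by projecting on the right, so their singular values are at most those of $SA$. Lemma \ref{lem:sketch}(c), applied to $A_{3k}$, gives $\sigma_i(SA)^2\ge\sigma_i^2/2$ for $i\le3k$. In particular $\tau(SA)\ge w/2$. By Lemma \ref{lem:sketch}(b),
\[
\tau(SA)\ge\|SR'\|_F^2-k\|SR'\|^2\ge\tfrac12\|R'\|_F^2-O\big(w+\tfrac kr\|R'\|_F^2\big)\ge\tfrac14\|R'\|_F^2-O(w).
\]
Together these give $\tau(SA)=\Omega(\tau)$, and hence $\omega(SA)=\Omega(\omega)$.
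\end{proof}

Write $c_0=\kappa/(16K)$, where $\kappa\le1/2$ is fixed below, and define the deterministic quantities
\[
\lambda=\kappa\Lambda(A),\qquad h=\lceil k+\tau/\lambda\rceil,\qquad\gamma=\sqrt{h/r}.
\]
We have $\kappa\tau/q\le\lambda\le\tau/k$. With Claim \ref{cl:scale}, this gives
\begin{equation}\label{eq:params}
\frac{\lambda}{16K^2}\le\theta\le\frac\lambda{16},\qquad h\lambda\le3\tau,\qquad\ell=O(h),\qquad \gamma^2\le\frac{3q}{\kappa r}.
\end{equation}
So for any fixed $\kappa$, we can make $\gamma$ as small as we wish by enlarging $r/q$.

Split $A=U_H\Sigma_HV_H^\top+L$, where the first term is the part of the SVD with singular values at least $\sqrt\lambda$. Its rank is at most $k+\tau/\lambda\le h$. The remainder has $\|L\|^2\le\lambda$ and $\|L\|_F^2\le k\lambda+\tau$, so $\|L\|_{[h]}^2\le2\lambda$. Let
\[
\Pi_1=U_HU_H^\top,\quad \Pi_2=I-\Pi_1,\quad \Pi_1'=V_HV_H^\top,\quad \Pi_2'=I-\Pi_1',
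\]
and write $F_{ij}=\Pi_iF\Pi'_j$ for any $n\times d$ matrix $F$. Put $E=\hat A-A$.

\begin{claim}\label{cl:blocks}
There is a constant $K'\ge1$, independent of $\kappa$, such that with good probability
\[
\|E_{11}\|\le K'\gamma^2\sqrt\lambda,\qquad\|E_{12}\|,\|E_{21}\|\le K'\gamma\sqrt\lambda,\qquad\|E_{22}\|\le K'\sqrt\lambda .
\]
\end{claim}

\begin{proof}
The perturbation allowed in the theorem has norm at most $\sqrt\theta/r\le\gamma^2\sqrt\lambda$. It adds at most $1$ to $K'$, so we may ignore it.

Let $G_1=SU_H$ and $G_2=T^\top V_H$. By Lemma \ref{lem:sketch}(c), the eigenvalues of $G_i^\top G_i$ lie in $[1/2,2]$. Put $J_i=G_i(G_i^\top G_i)^{-1}$ and $N=SLT$. Then $B-N=G_1\Sigma_HG_2^\top$, so
\begin{equation}\label{eq:ident}
SAV_H=G_1\Sigma_H=(B-N)J_2,\qquad U_H^\top AT=J_1^\top(B-N),\qquad J_1^\top(B-N)J_2=\Sigma_H .
\end{equation}
Since $LV_H=0$ and $U_H^\top L=0$, Lemma \ref{lem:sketch}(a,b) gives
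\begin{equation}\label{eq:L}
\|SL\|,\ \|LT\|=O(\sqrt\lambda),\qquad\|J_1^\top SL\|,\ \|LTJ_2\|=O(\gamma\sqrt\lambda).
\end{equation}
The matrix $LTJ_2$ depends only on $T$, has at most $h$ columns, and satisfies $U_H^\top LTJ_2=0$. Conditioning on $T$ and applying the lemma to $S$ bounds $SLTJ_2$ by $O(\gamma\sqrt\lambda)$ and $U_H^\top S^\top SLTJ_2$ by $O(\gamma^2\sqrt\lambda)$. Using also the symmetric argument, we get
\begin{equation}\label{eq:N}
\|NJ_2\|,\ \|J_1^\top N\|=O(\gamma\sqrt\lambda),\qquad\|J_1^\top NJ_2\|=O(\gamma^2\sqrt\lambda).
\end{equation}

Next we show that the truncation removes little of $J_1$ and $J_2$. Let
\[
\bar J_1=(I-UU^\top)J_1,\qquad\bar J_2=(I-VV^\top)J_2,\qquad \bar B=B-U\Sigma V^\top .
\]
By \eqref{eq:ident}, $J_1=(B-N)J_2\Sigma_H^{-1}(G_1^\top G_1)^{-1}$. Also $(I-UU^\top)BJ_2=\bar B\bar J_2$ and $\|\bar B\|\le\sqrt\theta\le\sqrt\lambda/4$. Therefore
\[
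\|\bar J_1\|\le\frac2{\sqrt\lambda}\big(\|\bar B\|\|\bar J_2\|+\|NJ_2\|\big)\le\tfrac12\|\bar J_2\|+O(\gamma).
\]
The same holds with the indices exchanged, so $\|\bar J_1\|,\|\bar J_2\|=O(\gamma)$.

By \eqref{eq:ident} again,
\[
V\Sigma^{-1}U^\top SAV_H=J_2-\Xi,\qquad\text{where }\Xi=\bar J_2+V\Sigma^{-1}U^\top NJ_2 .
\]
As $\|\Sigma^{-1}\|\le4K/\sqrt\lambda$, we have $\|\Xi\|=O(\gamma)$. Now
\[
E_{22}=LTV\Sigma^{-1}U^\top SL-L,\qquad E_{21}V_H=LT(J_2-\Xi),
\]
and \eqref{eq:L} gives the stated bounds for these two blocks. The block $E_{12}$ is symmetric to $E_{21}$. Finally, $U_H^\top\hat AV_H=J_1^\top(B-N)(J_2-\Xi)$ and $B\Xi=\bar B\bar J_2+UU^\top NJ_2$. Subtracting $\Sigma_H$,
\[
U_H^\top EV_H=-\bar J_1^\top\bar B\bar J_2-J_1^\top NJ_2+\bar J_1^\top NJ_2+J_1^\top N\Xi .
\]
By \eqref{eq:N} and the bounds on $\bar B,\bar J_1,\bar J_2,\Xi$, each term has norm $O(\gamma^2\sqrt\lambda)$.
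\end{proof}

We now fix $\kappa=1/(128K'^2)$. Hidden constants may depend on $\kappa$ from here on. In particular $\omega\le k\lambda/\kappa=O(k\lambda)$. The block $E_{22}$ is not small. The next claim shows that it is harmless, because a matrix of small excess puts little weight on that block.

\begin{claim}\label{cl:transfer}
Every $C$ of rank at most $k$ satisfies $\ex_A(C)\le4\ex_{\hat A}(C)+O(k\tau/q)$.
\end{claim}

\begin{proof}
Let $e=\ex_A(C)$ and $D=C-A_k$. Then
\[
\ex_{\hat A}(C)\ge\|\hat A-C\|_F^2-\|\hat A-A_k\|_F^2=e-2\ip ED .
\]
So it suffices to show $2\ip ED\le\frac34e+O(k\tau/q)$.

Suppose first that $\omega\le k\tau/q$. Then $\lambda\le\tau/q$. Since $\|E\|=O(\sqrt\lambda)$, \eqref{eq:rank} and \eqref{eq:D} give
\[
2\ip ED\le O(\sqrt{k\lambda})\sqrt{2e+8\omega}\le e/2+O(k\lambda+\omega)=e/2+O(k\tau/q).
\]

Now suppose $\omega>k\tau/q$. Then $\lambda\le2\kappa\omega/k\le2\kappa\sigma_k^2$, that is, $\sqrt\lambda\le\sigma_k/(8K')$. Thus $A_k$ lies in the $(1,1)$ block, $R=R_{11}+L$, and both $L$ and $4E_{22}$ have norm at most $\sigma_k/2$. Let $F=F_{22}$ be any matrix with $\|F\|\le\sigma_k/2$. The matrix $A+F$ is block diagonal and $\|L+F\|\le\sigma_k$, so $A_k$ is a best rank-$k$ approximation of $A+F$ too. Hence
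\begin{equation}\label{eq:stable}
0\le\|A+F-C\|_F^2-\|A+F-A_k\|_F^2=e-2\ip FD .
\end{equation}
Taking $F=4E_{22}$ gives $2\ip{E_{22}}D\le e/4$.

The matrix $C_{11}$ has rank at most $k$, and $C_{11}-A_k=D_{11}$. Expanding the excess by blocks,
\[
e=\ex_A(C_{11})+\|D-D_{11}\|_F^2-2\ip LD .
\]
The first term is nonnegative, so \eqref{eq:stable} with $F=L$ gives $\|D-D_{11}\|_F^2\le2e$. Each block of $D$ has rank at most $2k$, so \eqref{eq:rank} applies to it. With \eqref{eq:D} and $\omega=O(k\lambda)$ we obtain
\begin{align*}
2\ip{E_{12}+E_{21}}D&\le O(\gamma\sqrt{k\lambda})\sqrt e\le e/4+O(k\gamma^2\lambda),\\
2\ip{E_{11}}D&\le O(\gamma^2\sqrt{k\lambda})\sqrt{2e+8\omega}\le e/4+O(k\gamma^2\lambda).
\end{align*}
By \eqref{eq:params}, $k\gamma^2\lambda\le3k\tau/r$. Adding the three bounds proves the claim.
\end{proof}

\begin{claim}\label{cl:gram}
The matrix $C=XZY^\top$ satisfies $\ex_{\hat A}(C)\le108\,\eta\,\omega(\hat A)$.
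\end{claim}

\begin{proof}
The symmetric matrix $\Delta_X=(X^+)^\top(\Gamma_X-X^\top X)X^+$ has norm at most $\eta$, and $\Gamma_X=X^\top(I+\Delta_X)X$. Define $\Delta_Y$ in the same way. The linear map
\[
\Phi(F)=(I+\Delta_X)F(I+\Delta_Y)-F
\]
is self-adjoint, and it multiplies both the spectral and the Frobenius norm by at most $3\eta$. For any $Z'$, with $F=\hat A-XZ'Y^\top$,
\[
\|\Gamma_X^{1/2}(\Sigma^{-1}-Z')\Gamma_Y^{1/2}\|_F^2=\ip{F+\Phi(F)}F .
\]
Our $Z$ minimizes the left side over rank at most $k$, and $\hat A_k$ has the form $XZ'Y^\top$ with $\rank Z'\le k$. Put $D=C-\hat A_k$, $\hat R=\hat A-\hat A_k$, $e=\ex_{\hat A}(C)$ and $\hat\omega=\omega(\hat A)$. Comparing $F=\hat R-D$ with $F=\hat R$, and then using \eqref{eq:rank} and \eqref{eq:D}, gives
\begin{align*}
e&\le2\ip{\Phi(\hat R)}D-\ip{\Phi(D)}D\le6\eta\sqrt{2\hat\omega}\,\|D\|_F+3\eta\|D\|_F^2\\
&\le6\eta(\hat\omega+\|D\|_F^2)\le6\eta(9\hat\omega+2e).
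\end{align*}
The claim follows since $12\eta\le1/2$.
\end{proof}

It remains to bound $\omega(\hat A)$. By Weyl's inequality, $\sigma_i(\hat A)^2\le2\sigma_i^2+O(\lambda)$. Since $\rank\hat A\le\ell=O(h)$, we get $\tau(\hat A)\le2\tau+O(h\lambda)=O(\tau)$. Therefore
\[
\omega(\hat A)=O(\omega+k\lambda)=O(k\lambda)=O(k\tau/\ell),
\]
where the last step is \eqref{eq:params}. Claims \ref{cl:transfer} and \ref{cl:gram} now give the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $k^2/\eps^2\le nd$, since otherwise the servers can send their inputs and the CP can send back the sum. Take $q$ to be a large constant times $k/\eps$, and $r=\Theta(q)$ as above.

By Lemma \ref{lem:sketch}(c), $S_0$ is injective on the column space of $A_{2k}$. So step 2 is executed exactly when $\rank A<2k$, and in that case $S_0A$ and $A$ have the same row space. The matrix $S'A(S_0A)^+S_0A$, which the two messages of that step determine, then equals $S'A$. Lemma \ref{lem:sketch}(c) gives the hypothesis of Theorem \ref{thm:kvw} with $\eta=O(k/r)$, and \eqref{eq:goal} follows.

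Otherwise $\rank A\ge2k$, so $\tau>0$. Condition on $S$ and $T$. The matrices $X,Y$ have $p\le\ell$ columns, so by Lemma \ref{lem:sketch}(c) the matrices $\Gamma_X,\Gamma_Y$ are $\eta$-approximations with
\[
\eta=O(\sqrt{\ell/m})=O(\ell/r)\le1/24 .
\]
Theorem \ref{thm:structure} gives $\ex_A(C)=O(k\tau/q)\le\eps\tau$, where $C=0$ if $p=0$. The rows of $C=XZW\cdot W^\top Y^\top$ lie in the range of $P$. Hence
\[
\|A-AP\|_F\le\|A-C\|_F\le(1+\eps/2)\sqrt\tau .
\]

We now count the communication with one server. The matrices $S_0A$ and $W^\top Y^\top$, and their shares, have $O(dk)$ entries. Every other message, including the seeds, has $O(r^2)$ entries. For step 3 this holds because $rp\le r^2$ and $mp\le m\ell=r^2$. The total is $O(sdk+sk^2/\eps^2)$. Each number a server sends has the form $x^\top A^ty$, where $x,y$ can be generated from the messages it received. As $r^2=O(nd)$, polynomial time and $O(nd)$ space suffice.

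Finally, let the entries be $b$-bit integers and put $\mathcal M=nds2^b$. The separate treatment of small rank follows \cite{BWZ}, and the singular value bound below is as in \cite{CW}. If we omit the known normalization of the sketches, steps 1 and 2 send integers of $O(\log\mathcal M)$ bits. For the other steps, let $j=\rank A\ge2k$. The product of the nonzero eigenvalues of $A^\top A$ is, up to sign, a coefficient of its characteristic polynomial, so it is at least $1$. If $\sigma_{k+1}<1$, then
\[
1\le\sigma_1^k\sigma_{k+1}^{j-k}\le(\mathcal M\sigma_{k+1})^k .
\]
Thus $\tau\ge\mathcal M^{-2}$ in all cases, and $\theta=\Omega(\tau/q)\ge\mathcal M^{-O(1)}$. The quantities $r,1/\eps,\|A\|,\|S\|,\|T\|$ are at most $\mathcal M^{O(1)}$. From $SX=U\Sigma$ and $T^\top Y=V\Sigma$, the least singular values of $X$ and $Y$ are at least $\mathcal M^{-O(1)}$.

The CP rounds $U$ and $V$ to $O(\log\mathcal M)$ binary places before sending them. For a large enough constant, this at most halves those least singular values and changes $\hat A$ by at most $\sqrt\theta/r$. So Theorem \ref{thm:structure} still applies. The CP rounds $W$ in the same way, to $\tilde W$. We have $\|XZW\|\le\|C\|\,\|Y^+\|\le\mathcal M^{O(1)}$, so $XZW\tilde W^\top Y^\top$ is within $\eps\sqrt\tau/2$ of $C$ in Frobenius norm. Its rows lie in the row space of $\tilde W^\top Y^\top$, and \eqref{eq:goal} follows. Every number now sent has $O(\log\mathcal M)$ bits.
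\end{proof}

\subsection{Upper bound in two rounds}

Step 3 serves only to estimate two Gram matrices. We show how to estimate them from messages sent before $U$ and $V$ are known. We first remove the large singular values, using a known one-pass approximation.

\begin{theorem}[{\cite[Theorem 4.7]{CW}, with constant accuracy}]\label{thm:cw}
Let $F$ be a fixed matrix. Let $G$ and $G'^\top$ be independent sign matrices with suitable numbers $O(k)$ of rows and $O(k)$-wise independent entries. With good probability, $F^0=FG'(GFG')^+GF$ satisfies $\|F-F^0\|_F^2=O(\tau(F))$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:two}]
There are $O(\log(r/k))=O(\log(2/\eps))$ possible values of $\ell$. For each, let $S'$ be a sketch with $m=r^2/\ell\ge r$ rows, and consider the $m\times r$ matrix $F=S'AT$. In round 1 the CP also collects
\[
GF,\qquad FG',\qquad\Psi_1\vect(F),\qquad\Psi_2\vect(F),
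\]
where $\Psi_1,\Psi_2$ are sketches with $r^2$ rows. It collects the analogous data for $T'^\top(SA)^\top$. Each value of $\ell$ costs $O(km+r^2)=O(r^2)$ numbers per server.

The case $\rank A<2k$ is unchanged. Otherwise condition on $S$ and $T$. This fixes $\ell$ and $V$. The CP uses only the data for this $\ell$, so we need no union bound over $\ell$. By Lemma \ref{lem:sketch}(b), $\tau(F)\le\|S'(A-A_k)T\|_F^2=O(\tau)$, so $\|F-F^0\|_F^2=O(\tau)$. The CP knows $F^0$, and by linearity it can compute the two matrices $F^i=F+N^i$, $i=1,2$, given by
\[
\vect(F^i)=\vect(F^0)+\Psi_i^\top\Psi_i\vect(F-F^0).
\]
It lets $\Gamma_X$ be the symmetric part of $(F^1V)^\top F^2V$. We show that $\Gamma_X$ is an $O(\ell/r)$-approximation of $X^\top X$. Put $\nu=\sqrt{\tau/\ell}$. The bounds below hold simultaneously for all unit $x\in\mathbb R^p$, and $v=Vx$.

First we show $\|Xx\|=\Omega(\nu)$. We have $\|A-A_r\|_{[r]}^2\le\tau/(r-k)+\tau/r$. Two applications of Lemma \ref{lem:sketch}(b) give $\|S(A-A_r)T\|=O(\sqrt{\tau/r})$. Part (c) gives $\|SA_rTv\|=O(\|A_rTv\|)=O(\|Xx\|)$. By \eqref{eq:theta},
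\[
\Omega(\nu)=\sqrt{\tau(B)/\ell}\le\sqrt\theta\le\|Bv\|\le O(\|Xx\|)+O(\nu\sqrt{\ell/r}).
\]
As $\ell/r$ is small, $\|Xx\|=\Omega(\nu)$. By Lemma \ref{lem:sketch}(c), $\|Fv\|^2=(1\pm O(\ell/r))\|Xx\|^2$, so $\|Fv\|=\Omega(\nu)$ too.

Next we bound the noise. For fixed unit vectors $y,z$,
\[
y^\top N^iz=\vect(yz^\top)^\top(\Psi_i^\top\Psi_i-I)\vect(F-F^0).
\]
By \eqref{eq:moment} and \eqref{eq:net}, the restriction of $N^i$ to a fixed pair of left and right subspaces of dimension at most $j\le r^2$ has norm $O(\sqrt{j\tau}/r)$ with good probability. We use this three times. With $j=m$ it gives $\|N^1\|=O(\nu)$, and hence $\|F^1v\|=O(\|Fv\|)$. With $j=\ell$ we apply it to $N^1$ on the column spaces of $FV$ and $V$. Also with $j=\ell$, we apply it to $N^2$ on the column spaces of $F^1V$ and $V$, which do not depend on $\Psi_2$. Since $\sqrt{\ell\tau}/r=\nu\ell/r$,
\[
\big|x^\top\Gamma_Xx-\|Fv\|^2\big|=\big|\ip{Fv}{N^1v}+\ip{F^1v}{N^2v}\big|=O(\nu\ell/r)\|Fv\|=O(\ell/r)\|Xx\|^2 .
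\]
This proves the assertion for $\Gamma_X$. The matrix $\Gamma_Y$ is obtained symmetrically.

The CP computes $Z$ and $W$ as before. In round 2 it sends $UW$ and collects $(UW)^\top SA$. Correctness follows from Theorem \ref{thm:structure} as in the previous proof. For integer inputs only $UW$ is rounded, and the bound $\|XZW\|\le\mathcal M^{O(1)}$ again shows that $O(\log\mathcal M)$ places suffice.
\end{proof}

\subsection{Lower bound for low-rank approximation}

We reduce to two players by the symmetrization method of Phillips, Verbin and Zhang \cite{PVZ}. We then hide a random rotation in a weak correlation between the columns of the two players. Gaussian data split by columns is also the setting of the covariance estimation bounds in \cite{RYA}. The information inequality we need is due to Hadar, Liu, Polyanskiy and Shayevitz.

\begin{theorem}[{\cite[inequality (10), from Theorems 4 and 5]{HLPS}}]\label{thm:hlps}
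Let Alice hold $X$ and Bob hold $Y$, where the pairs $(X_i,Y_i)$ are independent and each is a pair of jointly Gaussian standard variables with correlation $\rho$. Fix an interactive protocol with transcript $\Pi$, and let $\mu_\rho$ be the law of $(\Pi,Y)$. Then
\[
D_{\rm KL}(\mu_\rho\,\|\,\mu_0)\le\rho^2I(\Pi;X,Y).
\]
In particular, the divergence is $O(\rho^2c)$ if at most $c$ bits are exchanged.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose the protocol uses at most $c$ bits. Put $\beta=2^{\lfloor b/2\rfloor}$. The assumption on $b$ gives $\beta\ge n^2$ and $100nds\beta\le2^b$.

\begin{claim}\label{cl:sym}
Let Alice and Bob hold integer matrices $A'$ and $A''$ with entries of magnitude at most $\beta$. Using public coins and $c'=O(c/s)$ bits, Bob can find $P$ satisfying \eqref{eq:goal} for $A=A'+A''$ with probability at least $0.64$.
\end{claim}

\begin{proof}
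The players publicly draw a uniform $t\in[s-1]$ and matrices $M^1,\dots,M^{s-1}$ with independent entries uniform on $[100nd\beta]$. Server $t$ gets $M^t+A'$. Each other server $u<s$ gets $M^u$, and server $s$ gets $A''-\sum_{u<s}M^u$. These inputs are legal and sum to $A$. Alice plays server $t$, and Bob plays the CP and all other servers. If the exchange with server $t$ would exceed $100c/(s-1)$ bits, they stop and Bob outputs $0$.

Compare this with the input $(M^1,\dots,M^{s-1},A-\sum_uM^u)$, which is independent of $t$. On that input, Markov's inequality bounds the probability of stopping by $0.01$. In both cases the last matrix is $A$ minus the sum of the others. So for each $t$, the total variation distance between the two inputs is that between $M^t+A'$ and $M^t$, which is at most $nd\beta/(100nd\beta)=0.01$. The success probability is at least $2/3-0.02$.
\end{proof}

For the first term, give Alice the matrix $[I_k\ M]$ padded with zero rows, where $M$ is uniform in $[\beta]^{k\times(d-k)}$. Give Bob the zero matrix. Then $A=A_k$, so a correct $P$ projects onto the row space of $A$ and determines $M$. For fixed coins Bob has at most $2^{c'+1}$ possible outputs. Hence $2^{c'+1}\ge0.64\,\beta^{k(d-k)}$, and $c'=\Omega(dkb)$.

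For the second term, let $\rho=\max\{100\eps,\sqrt{C_1k/n}\}$ for a large constant $C_1$. We must show $c'=\Omega(k^2/\rho^2)$. If $\rho>1/2$, this follows from the first term, so assume $\rho\le1/2$. Let $Q$ be a Haar random $k\times k$ orthogonal matrix, and let $X,N$ be independent $n\times k$ standard Gaussian matrices. Alice sees $X$, and Bob sees
\[
Y=\rho XQ+\sqrt{1-\rho^2}\,N .
\]
Let $A$ be the matrix $n[X\ Y\ 0]$, with each entry rounded to the nearest integer in $[-n^2,n^2]$. Each player can form his or her own columns of $A$, so Claim \ref{cl:sym} applies.

The rows of $G=[X\ Y]$ are, given $Q$, independent Gaussian vectors with covariance
\[
I+\rho J,\qquad J=\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix}.
\]
Since $n\ge C_1k/\rho^2$, the standard sample covariance bound \cite{Ver} gives $\|G^\top G/n-I-\rho J\|\le\rho/200$ with probability $0.99$. On this event $\|G\|\le2\sqrt n\le n$. So rounding changes each entry of $G$ by at most $1/n$, and changes $G^\top G/n$ by at most $5\sqrt{2k}/n\le\rho/200$ in norm. The leading $2k\times2k$ block of $A^\top A/n^3$ is then within $\rho/100$ of $I+\rho J$, and the other blocks vanish.

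Let $P'$ be the leading $2k\times2k$ block of Bob's output, and let $Z$ be twice the upper right $k\times k$ block of $P'$. We always have $0\preceq P'\preceq I$ and $\tr P'\le k$, so $\|Z\|\le\|2P'-I\|\le1$. The matrix $J$ has $k$ eigenvalues $1$ and $k$ eigenvalues $-1$. On the event above,
\[
\|A-AP\|_F^2/n^3\ge k-\rho\ip ZQ-0.02\rho k,\qquad\|A-A_k\|_F^2/n^3\le k(1-0.99\rho).
\]
As $(1+\eps)^2\le1+0.03\rho$, the guarantee \eqref{eq:goal} forces $\ip ZQ\ge0.94k$. This happens with probability at least $0.63$, and $\ip ZQ\ge-k$ always. So we can fix the coins in such a way that
\begin{equation}\label{eq:corr}
\E\ip ZQ\ge k/5 .
\end{equation}

\begin{claim}\label{cl:haar}
For fixed $Z$ with $\|Z\|\le1$ and any real $u$, we have $\E\,e^{u\ip ZQ}\le e^{3u^2/2}$.
\end{claim}

\begin{proof}
Realize $Q$ as the orthogonal polar factor of a $k\times k$ standard Gaussian matrix $M$. It is independent of $(M^\top M)^{1/2}$. By rotation invariance the latter has mean $aI$, where $a=\E\xi$ and $\xi$ is a uniformly chosen singular value of $M$. Thus $\E(M\mid Q)=aQ$. We have $\E\xi^2=k$ and $\E\xi^4=k(2k+1)\le3k^2$, so H\"older's inequality gives $a^2\ge(\E\xi^2)^3/\E\xi^4\ge k/3$. By Jensen's inequality,
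\[
\E\,e^{u\ip ZQ}\le\E\,e^{u\ip ZM/a}=e^{u^2\|Z\|_F^2/(2a^2)}\le e^{3u^2/2}.\qedhere
\]
\end{proof}

Let $\mathbb P$ be the law of $(Q,\Pi,Y)$. Let $\mathbb P_0$ be its law when the same protocol is run with $Q,X,Y$ independent. For fixed $Q$, regard $XQ$ as Alice's input, from which she computes $X$. The entries of $XQ$ and $Y$ are then paired as in Theorem \ref{thm:hlps}. Averaging over $Q$ gives $D_{\rm KL}(\mathbb P\|\mathbb P_0)=O(\rho^2c')$.

The matrix $Z$ is a function of $(\Pi,Y)$, so under $\mathbb P_0$ it is independent of $Q$. The Donsker--Varadhan inequality, \eqref{eq:corr} and Claim \ref{cl:haar} give
\[
D_{\rm KL}(\mathbb P\|\mathbb P_0)\ge u\,\E_{\mathbb P}\ip ZQ-\ln\E_{\mathbb P_0}e^{u\ip ZQ}\ge uk/5-3u^2/2 .
\]
At $u=k/15$ the right side is $k^2/150$. Hence $c'=\Omega(k^2/\rho^2)=\Omega(\min\{k^2/\eps^2,nk\})$. Since $c=\Omega(sc')$, the theorem follows.
\end{proof}

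\end{document}
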